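# On inclusionwise maximal k-clubs in graphs: a short NP-completeness proof for every fixed k ≥ 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

A k-club is a set of vertices that induces a subgraph of diameter at most k. Mahdavi Pajouh and Balasundaram proved that, for every fixed k ≥ 2, it is NP-complete to decide whether a given k-club is properly contained in another. Their reduction has ten steps and treats even and odd k differently. In this article, we prove the same theorem by a four-step reduction that is the same for all k ≥ 2. A single Hamming graph replaces their chains and pendants, and the distance analysis reduces to counting the coordinates in which two words differ. The only result assumed is the NP-completeness of 3-SAT.

*Keywords:* k-club; Maximality testing; NP-completeness; Hamming graph

## 1. Introduction

Let $G=(V,E)$ be a finite, simple, undirected graph. We write $G[S]$ for the subgraph induced by $S\subseteq V$, and $d_G(u,v)$ for the number of edges on a shortest path from $u$ to $v$ in $G$, which is infinite if there is no such path. The largest distance in $G$ is its diameter, $\operatorname{diam}(G)$. The following relaxation of a clique comes from the study of cohesive groups in social networks [1,2].

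**Definition 1.** A set $S\subseteq V$ is a *k-club* if $\operatorname{diam}(G[S])\le k$. It is *maximal* if no $k$-club properly contains it.

The 1-clubs are the cliques, and a clique is maximal as soon as no single vertex can be added to it. This test fails for $k\ge2$. For example, three consecutive vertices of a 5-cycle form a 2-club to which neither remaining vertex can be added alone, yet the whole cycle is a 2-club.

### 1.1. Previous work and our contribution

Finding a largest $k$-club is NP-hard for every fixed $k$ [3,4], and it is also hard to approximate [5]. The complexity of testing maximality was determined by Mahdavi Pajouh and Balasundaram [6, Theorem 1] (see also [7]), who showed NP-completeness for every fixed $k\ge 2$. We are not aware of a different proof in the literature. Later work has treated related problems, including large $k$-clubs that contain prescribed vertices [8] and maximality of temporally connected subgraphs [9].

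The reduction in [6] joins compatible literals by paths of length $k$, and ties these paths together through a clique when $k$ is even and through an extra node when $k$ is odd. It then creates two further paths for every node built so far, and connects them according to a "support" relation. Distances among the resulting types of nodes are checked separately for the two parities.

Our contribution is a shorter proof of the same theorem. We keep the outline of [6]: there is a node for each occurrence of a literal, complementary literals are placed at distance $k+1$, and adding any node forces a literal of every clause to be added, in cyclic order. The simplification comes from two changes.

First, we space the clauses apart by inserting dummy clauses. Consecutive clauses can then be joined by plain edges, and the only nodes outside the given club are the literal nodes.

Second, all other connections are supplied by one Hamming graph of diameter at most $k-1$. It provides paths of length exactly $k$ between the pairs of nodes we choose, and no shorter path between any two literal or clause nodes. For $k=2$ it is a clique whose vertices stand for pairs, a standard device in hardness proofs for 2-clubs [5,10] that also appears in [6] as the clique of path midpoints. We pass to larger $k$ by appending $k-2$ coordinates, which makes parity irrelevant.

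Section 2 contains the complete proof. Section 3 comments on the diameter and size of the instances, and Section 4 concludes.

## 2. NP-completeness of testing maximality of k-clubs

The input to k-CLUB MAXIMALITY TESTING ($k$-CMT) consists of a graph $G$ and a $k$-club $D$ in $G$. The question is whether some $k$-club of $G$ properly contains $D$.

**Theorem 1.** *For every fixed integer $k\ge2$, $k$-CMT is NP-complete.*

**Proof.** A larger $k$-club is a certificate that can be checked by breadth-first search, so the problem is in NP. For hardness we reduce from 3-SAT [11]. We may assume that the formula has at least one clause and that no clause contains complementary literals.

Take a new variable $z$ and insert $k$ copies of the one-literal clause $(z)$ after every clause. This does not affect satisfiability. Call the result $B=C_1\wedge\dots\wedge C_m$, and read clause indices modulo $m$. Then:

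$(*)$ If $C_i$ contains a literal and $C_j$ contains its negation, then $i$ and $j$ are more than $k$ steps apart on the cycle $1,2,\dots,m,1$.

**Construction**

1. For each $i$, create a *clause node* $c_i$ and a set $L_i$ of *literal nodes*, one for each literal of $C_i$. Join every node of $L_i$ to $c_i$ and to all nodes of $L_{i+1}$. Let $T$ be the set of all clause nodes and literal nodes.

2. Call a pair of nodes of $T$ *critical* if it consists of two complementary literal nodes, or of a node of $L_i$ and the node $c_{i+1}$, for some $i$. Let $P$ be the set of all one-element subsets of $T$ and all noncritical pairs.

3. Create a node for each *word* in $W=P\times T^{k-2}$. Join two words if they differ in exactly one of their $k-1$ coordinates. (For $k=2$, the set $W=P$ is a clique.)

4. Join each $v\in T$ to every word $(p,v,\dots,v)$ with $v\in p\in P$.

Let $G$ be the resulting graph on $T\cup W$, and let $D=W\cup\{c_1,\dots,c_m\}$. Since $|T|\le4m$ and $|W|\le|T|^k$, the construction takes polynomial time for fixed $k$.

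**Claim 1.** *For $S\subseteq T$, the set $W\cup S$ is a $k$-club if and only if $d_{G[S]}(u,v)\le k$ for every critical pair $\{u,v\}\subseteq S$.*

**Proof.** The distance between two words in $G[W]$ is the number of coordinates in which they differ. Call a path a *detour* if its ends are distinct nodes of $T$ and its interior is a nonempty set of words. We have two facts.

a. *The graph $G[W]$ has diameter at most $k-1$, and every $v\in T$ has a neighbor in $W$*, namely $(\{v\},v,\dots,v)$.

b. *A shortest detour between $u$ and $v$ has length $k$ if $\{u,v\}$ is noncritical, and $k+1$ if it is critical.* Indeed, a detour leaves $u$ through a word $(p,u,\dots,u)$ with $u\in p$ and reaches $v$ through a word $(q,v,\dots,v)$ with $v\in q$. These words differ in their last $k-2$ coordinates, and we can choose $p=q$ exactly when $\{u,v\}\in P$. The two end edges add 2 to the length.

By (a) and (b), every pair of nodes of $G[W\cup S]$ that is not critical is at distance at most $k$. This proves sufficiency.

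For necessity, suppose that a critical pair is joined by a path of length at most $k$ in $G[W\cup S]$. If the path meets $W$, it contains a detour. Every detour has length at least $k$, so this detour is the whole path and has length exactly $k$, contrary to (b). Hence the path lies in $G[S]$. □

No two clause nodes form a critical pair, so $D$ is a $k$-club by Claim 1. It remains to show that $B$ is satisfiable if and only if $D$ is not maximal.

Suppose $B$ has a satisfying assignment. For each $i$, choose a node $v_i\in L_i$ whose literal is true, and let $S=\{c_1,\dots,c_m,v_1,\dots,v_m\}$. No two true literals are complementary, so the only critical pairs in $S$ are the pairs $\{v_i,c_{i+1}\}$. Each is joined in $G[S]$ by the path $v_i-v_{i+1}-c_{i+1}$, of length $2\le k$. By Claim 1, $W\cup S$ is a $k$-club, and it properly contains $D$.

Conversely, suppose a $k$-club properly contains $D$. It has the form $W\cup S$, where $S\subseteq T$ contains all clause nodes and at least one literal node. If $v\in S\cap L_i$, then Claim 1 gives a path from $v$ to $c_{i+1}$ in $G[S]$. All neighbors of $c_{i+1}$ in $T$ belong to $L_{i+1}$, so $S$ meets $L_{i+1}$. Going around the cycle, we find that $S$ meets every $L_i$.

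Moreover, each edge of $G[T]$ changes the clause index by at most one step on the cycle. By $(*)$, complementary literal nodes are therefore at distance greater than $k$ in $G[T]$, and by Claim 1 they cannot both belong to $S$. So some assignment makes all the literals in $S$ true, and this assignment satisfies every clause of $B$. This proves Theorem 1. □

## 3. Diameter and size of the instances

Neither observation in this section is needed for Theorem 1.

**Corollary 1.** *For every fixed $k\ge2$, $k$-CMT is NP-complete on graphs of diameter at most $k+1$.*

**Proof.** Facts (a) and (b) show that the graph constructed in Section 2 has diameter at most $k+1$. □

On graphs of diameter at most $k$ the problem is trivial, because $V$ is then the only maximal $k$-club.

The Hamming graph has up to $|T|^k$ nodes, whereas the instances in [6] have size polynomial in $k$ as well. This makes no difference for fixed $k$. If polynomial dependence on $k$ is wanted, the last $k-2$ coordinates can be replaced by a smaller graph, as follows.

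For each $v\in T$, take a new path of length $\lfloor k/2\rfloor-1$ with first node $a_v$. Identify the last nodes of all these paths if $k$ is even, and make them pairwise adjacent if $k$ is odd. The resulting graph $A$ has diameter $k-2$, and $d_A(a_u,a_v)=k-2$ whenever $u\ne v$.

Now let $W=P\times V(A)$. Join $(p,a)$ to $(q,b)$ if $a=b$ and $p\neq q$, or if $p=q$ and $ab$ is an edge of $A$. Join each $v\in T$ to the nodes $(p,a_v)$ with $v\in p$. The distance from $(p,a)$ to $(q,b)$ in $G[W]$ is $d_A(a,b)$ if $p=q$, and $d_A(a,b)+1$ otherwise. Thus facts (a) and (b) still hold, and the rest of the proof is unchanged. This version has $|W|\le k|T|^3$, so it can be built in time polynomial in $k$ and the length of the original formula.

## 4. Conclusion

We have given a short proof of the theorem of Mahdavi Pajouh and Balasundaram that $k$-club maximality testing is NP-complete for every fixed $k\ge2$. The formula is encoded by a ring of clauses, and a Hamming graph meets every distance requirement except those of the critical pairs. The proof of Claim 1 uses nothing about the edges of $G[T]$ or about which pairs were declared critical. The same device may therefore be useful in other reductions for $k$-clubs.
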